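# The Cost of Environmental Interference in Timed Games with a Fixed Number of Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Timed CLTLoc Games (TCGs) of Manini, Rossi and San Pietro, the environment selects a transition after the action and the delay have been fixed. We study how the cost of solving reachability TCGs grows with the maximum constant $c$ when the number $k$ of clocks is fixed. Running times are stated up to factors polynomial in the size of the game.

For $k\ge3$, regions give time $c^k$. We prove that the exponent $k$ cannot be lowered, unless the 2NPDA($r$) hypothesis on $r$-head pushdown automata fails for all large $r$. For $k=2$, the same assumption excludes every exponent below $3/2$. We complement this with a deterministic algorithm of exponent $5/3$ for strongly non-Zeno two-clock arenas. Finally, with no complexity assumption, we exhibit for every $k\ge2$ a fixed arena whose goal-independent finite game abstractions all have $\Omega(c^k/\log^4c)$ edges.

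## 1 Introduction

Controller synthesis for real-time systems is usually reduced to a finite game over clock regions [4]. With $k$ clocks and maximum constant $c$, each location has $\Theta(c^k)$ regions. Constants are written in binary, so this factor can dominate even in models with few clocks.

Manini, Rossi and San Pietro [1] introduced Timed CLTLoc Games (TCGs), in which the environment resolves non-determinism after the controller has committed to an action. They solve reachability TCGs in time cubic in the number of regions and prove EXPTIME-completeness from two clocks on. Their experiments slow down markedly when a constant grows, and they propose zones and on-the-fly exploration as remedies. We ask how much any method can save in the worst case.

For instance, let one action label two transitions, the first resetting a clock $y$ and the second resetting a clock $x$. Suppose that the controller then wins if $x\in A$ in the first case and if $y\in B$ in the second. From $x=0$, $y=d$, it needs a single delay $t$ with $t\in A$ and $d+t\in B$. It therefore wins exactly when $d$ belongs to the difference set $B-A$. One act of interference thus computes a Boolean convolution. Our results develop this observation.

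**Related works.** EXPTIME-hardness with two clocks, for Timed Games [18] and for TCGs [1], is obtained from countdown games [17]. Those games are solvable in time linear in $c$, so they cannot show that the $c^2$ regions are needed. We know of no earlier lower bound matching the region exponent for TCGs, and of no earlier subquadratic algorithm for two-clock TCGs.

Our time lower bounds rest on the cubic bottleneck of context-free reachability [2, 10, 15] and on its multi-head form [6]. A quadratic bound for pushdown reachability on multitape Turing machines is proved in [7]. Several other fine-grained hypotheses were refuted in 2026 [3, 12]. We know of no refutation of the ones used here, and we state the underlying reduction separately.

Several of our tools are borrowed. Clocks simulate bounded counters as in [14], and bits are verified by challenges as in [16]. Embedding a matrix product in a convolution by two slightly different strides is an idea attributed to Indyk; see [8] for a related reduction. Our algorithm uses periodic rebuilding of convolutions [22] and a block decomposition like that used for extreme witnesses [19]. The abstraction bound adapts the arguments for Boolean sums [20, 21] and circulant matrices [13] to games with cycles.

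**Contributions.** Put $\gamma_2=3/2$, and $\gamma_k=k$ for $k\ge3$.

1. We reduce context-free reachability to TCGs. If the 2NPDA($r$) hypothesis holds for infinitely many $r$, no algorithm for $k$ clocks has an exponent below $\gamma_k$. This is tight for $k\ge3$.
2. We solve two-clock reachability TCGs on strongly non-Zeno arenas with exponent $5/3$. We also show that any exponent below $2$ for two-clock *concurrent* Timed Games would give an exponential saving for circuit satisfiability.
3. We prove unconditionally that, for every $k\ge2$, regions are optimal in the worst case among goal-independent finite game abstractions, up to a factor $\log^4c$.

| Clocks | Bound in [1] | Upper bound | Conditional lower bound | Size of abstractions |
|---|---|---|---|---|
| $k=2$ | $c^6$ | $c^{5/3}$ | $c^{3/2-o(1)}$ | $\Omega(c^2/\log^4c)$ |
| $k\ge3$ | $c^{3k}$ | $c^k$ (standard) | $c^{k-o(1)}$ | $\Omega(c^k/\log^4c)$ |

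Section 2 fixes the background, and Section 3 develops the gadgets. Section 4 proves the time lower bounds. Section 5 gives the two-clock algorithm, and Section 6 treats abstractions. Section 7 lists what remains open.

## 2 Theoretical Background

**Definition 2.1.** A *Timed Arena* $\mathcal A$ is a timed automaton whose locations are split into controller locations $Q_{\mathbf c}$ and environment locations $Q_{\mathbf e}$. Guards and invariants are conjunctions of comparisons of a clock with a natural number. A transition $(q,a,g,Y,q')$ is *enabled* at a valuation $v$ if $v\models g\wedge \mathit{Inv}(q)$ and $v[Y\leftarrow0]\models \mathit{Inv}(q')$.

A *move* from a configuration $(q,v)$ has three steps.

1. The controller chooses an action $a$ that is enabled after some delay.
2. The owner of $q$ chooses $\delta\ge0$ such that an $a$-transition from $q$ is enabled at $v+\delta$.
3. The environment fires one such transition.

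As in [1], a move is assumed to exist always, and arenas are *strongly non-Zeno*. We use the structural form of this condition [5]: every cycle of transitions contains, for some clock $x$, a reset of $x$ and a guard implying $x\ge1$.

A *pure* formula is a Boolean combination of locations and clock comparisons. A *reachability TCG* is a pair $\mathcal T=(\mathcal A,\varphi\,\mathbf U\,\psi)$ with $\varphi,\psi$ pure. The controller must reach a configuration satisfying $\psi$ through configurations satisfying $\varphi$. *Solving* $\mathcal T$ means deciding whether it can force this from an initial location with all clocks zero. We write $\Diamond\psi$ when $\varphi$ is true.

We use two results of [1, Section 4]. First, clocks occurring only in the winning condition can be moved into the arena, multiplying the number of transitions by at most $2^k$. We therefore let $k$ count all clocks and assume that all belong to the arena. Second, the winner is unchanged when the game is played on regions.

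The number $k$ is fixed, $|\mathcal T|$ is the bit size of the game, and $c$ is its largest constant. A *boundary configuration* has integer clock values at most $c$, at least one of which is zero. A *goal list* is a pure formula written as a disjunction of boundary configurations. Algorithms run on a word RAM. The notation $O^*$ hides factors polynomial in $|\mathcal T|$, and $\tilde O$ hides polylogarithmic factors.

The next bound is standard and serves as our baseline.

**Proposition 2.1.** *Reachability TCGs can be solved in time $O^*(c^k)$.*

*Proof.* For a state region $s$, let $s^+$ be the next region in time. Let $\mathrm{Out}(s,a)$ be the set of states produced by the $a$-transitions enabled in $s$. Consider the Horn clauses

- $\mathrm{Win}(s)$, if $s\models\psi$;
- $\mathrm{Ok}(s,a)\leftarrow\bigwedge_{s'\in \mathrm{Out}(s,a)}\mathrm{Win}(s')$;
- $\mathrm{Some}(s)\leftarrow \mathrm{Some}(s^+)$, and $\mathrm{Some}(s)\leftarrow \mathrm{Ok}(s,a)$ if $\mathrm{Out}(s,a)\neq\varnothing$;
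- $\mathrm{All}(s,a)\leftarrow \mathrm{Ok}(s,a)\wedge \mathrm{All}(s^+,a)$, without the second conjunct if $s^+=s$.

For $s\models\varphi$, add $\mathrm{Win}(s)\leftarrow \mathrm{Some}(s)$ if the controller owns $s$. Otherwise add $\mathrm{Win}(s)\leftarrow \mathrm{All}(s,a)$ for every action $a$ that may be chosen in $s$. The least model gives the winning states, and it is computable in linear time [11]. ∎

For a condition $\Diamond\psi$ with a goal list $\psi$, the same proof gives time $\mathrm{poly}(|\mathcal A|,\log c)\cdot(c^k+|\psi|)$.

**Context-free reachability.** Fix $r\ge1$ and a grammar $\Gamma$ with rules $X\to YZ$ and $X\to a$. An instance of $\mathrm{CFR}(\Gamma,r)$ consists of finite automata $\mathcal N_1,\dots,\mathcal N_r$ over the terminals of $\Gamma$. Each has at most $n$ states, one initial state and one final state. The question is whether some word generated by $\Gamma$ is accepted by all of them. The standard algorithm takes time $O(n^{3r})$. The case $r=1$ is *CFL reachability*.

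**Definition 2.2** (2NPDA($r$) hypothesis [6]). There is no $\varepsilon>0$ such that every language of an $r$-head two-way non-deterministic pushdown automaton can be recognized in time $O(n^{3r-\varepsilon})$.

**Lemma 2.1.** *If, for some $\varepsilon>0$, every problem $\mathrm{CFR}(\Gamma,r)$ is solvable in time $O(n^{3r-\varepsilon})$, then the 2NPDA($r$) hypothesis fails.*

*Proof.* We recall the standard argument. Assume that the pushdown automaton accepts after at least one step, with all heads on the left endmarker. Take its transitions as letters. The accepting sequences that are consistent in control state and stack form a fixed context-free language. The automaton $\mathcal N_\ell$ has the tape positions as states and checks the symbols read by head $\ell$. ∎

## 3 Computing with Clocks

Let the clocks be $x_0,\dots,x_{k-1}$, with $k\ge2$, and let $R$ be a power of two. A *register valuation with hole $h$* is a real valuation $u\in[0,R)^k$ with $u_h=0$. Informally, the hole measures time while the other clocks store numbers.

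The arenas of Sections 3 and 4 have only controller locations and no invariants. They contain sinks $\mathit{win}$ and $\mathit{lose}$, each with a loop that requires $x_0\ge1$ and resets $x_0$. Transitions entering $\mathit{win}$ from elsewhere reset all clocks. Every other location has an unguarded action leading to $\mathit{lose}$, so a move always exists. Transitions have distinct actions unless stated otherwise.

An *instruction* is a finite game that starts from a register valuation. It ends in a win, in a loss, or at an exit with a new register valuation. An acyclic piece of arena *implements* the instruction if the following holds for every admissible entry valuation and every set $E$ of configurations at the exits. The controller can force $E$ or $\mathit{win}$ in the piece exactly when it can force $E$ or a win in the instruction. Implementations compose, because $E$ is arbitrary.

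**Lemma 3.1.** *The following instructions, where $h$ is the hole and $i\ne h$, have implementations with constants at most $3R$. Their size is polynomial in $\log R$ and in the length of the instruction.*

1. *$\mathsf{Or}$ and $\mathsf{And}$: the controller, respectively the environment, chooses an exit.*
2. *$\mathsf{Add}(e)$, for an integer vector $e\in[-R,R]^k$ with $e_h=0$: replace $u$ by $u+e$. The controller loses if $u+e\notin[0,R)^k$.*
3. *$\mathsf{Test}(i;e_0;e_1,\dots,e_m)$, for integers $e_j\in[0,R]$: the controller wins if $u_i-e_0$ is the sum of a subset of $e_1,\dots,e_m$, and loses otherwise.*
4. *$\mathsf{Read}(i,j)$: take the exit named by bit $j$ of $u_i$. The controller loses if $u_i$ is not an integer.*

*Proof.* (1) Use transitions with guard $x_h=0$. Give them distinct actions for $\mathsf{Or}$ and a common action for $\mathsf{And}$.

(2) Each clock $x_i$ with $i\ne h$ must be reset once, under the guard $x_i=2R-e_i$. The controller chooses the order, and $2^{k-1}$ locations record which clocks have been reset. The final transition requires $x_h=2R$ and $x_i<R$ for all $i\neq h$, and it resets $x_h$.

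Clock $x_i$ is reset $2R-e_i-u_i>0$ time units after entry. This happens by time $2R$ exactly when $u_i+e_i\ge0$, and then $x_i=u_i+e_i$ at time $2R$.

(3) Subtract $e_0$ from $u_i$. Let the controller decide for each $j\geq1$ whether to subtract $e_j$. Finish with a transition to $\mathit{win}$ guarded by $x_h=0\wedge x_i=0$.

(4) The controller announces a bit $\beta$. The environment either takes exit $\beta$ or moves to $\mathsf{Test}(i;\beta2^j;(2^l)_{l\ne j,\,2^l<R})$. ∎

Combining $\mathsf{Read}$ and $\mathsf{Add}$, we can overwrite a bit, swap two bits, or add a vector on condition that a given bit is 1. Every cycle through an $\mathsf{Add}$ satisfies the strongly non-Zeno condition.

## 4 Lower Bounds from Context-Free Reachability

**Theorem 4.1.** *Fix $k\ge2$, $r\ge1$ and $\Gamma$. From an instance of $\mathrm{CFR}(\Gamma,r)$ one can construct in time $\tilde O(n^2)$ a $k$-clock TCG $(\mathcal A,\Diamond\psi)$ that the controller wins exactly when the instance is positive. The arena is strongly non-Zeno, has only controller locations, and has size polylogarithmic in $n$. The formula $\psi$ is a goal list with $O(n^2)$ entries, and $c=O(n^{3r/\gamma_k})$.*

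The two cases of the proof share some notation. Let $n\ge2$, and let $m$ be the least multiple of $k$ with $m\ge r\lceil\log_2n\rceil$. Then $2^m=O(n^r)$. A *node* is a word of $m$ bits, consisting of one component of $\lceil\log_2n\rceil$ bits per automaton and of ignored padding.

Write $p\to_a q$ if each $\mathcal N_\ell$ has an $a$-transition from component $\ell$ of $p$ to component $\ell$ of $q$. Let the relations $\Rightarrow_X$ be the least ones such that

- $p\Rightarrow_Xq$ if $X\to a$ is a rule and $p\to_aq$;
- $p\Rightarrow_Xq$ if $X\to YZ$ is a rule and $p\Rightarrow_Ys\Rightarrow_Zq$ for some node $s$.

The instance is positive exactly when $p_0\Rightarrow_Sq_0$. Here $S$ is the start symbol, and $p_0,q_0$ encode the initial and final states.

### 4.1 Three or More Clocks

Let $k\ge3$. The next instruction lets all $k$ clocks carry data for one instant.

**Lemma 4.1.** *Let $h,i,j$ be distinct. The following instruction $\mathsf{Join}(h;i,j)$, on integer valuations with hole $h$ and entries below $R/2$, has an implementation of size polylogarithmic in $R$. The controller sets $u_h$ to an integer in $[0,R/2)$. Then the environment chooses $h'\in\{i,j\}$ and sets $u_{h'}$ to zero, and $h'$ becomes the hole.*

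*Proof.* Use one action with two transitions guarded by $x_h<R/2$. One resets $x_i$ and the other resets $x_j$. After a delay $t$ and the reset of $x_{h'}$, we have $x_h=t$ and $x_l=u_l+t$ for $l\notin\{h,h'\}$. This is a register valuation with hole $h'$.

Now read each bit of register $h$. If bit $b$ is 1, subtract $2^b$ from every register outside $\{h,h'\}$. If $t$ is an integer, this restores the values $u_l$. Otherwise the controller loses at the first $\mathsf{Read}$. ∎

*Proof of Theorem 4.1 for $k\ge3$.* Put $b=3m/k$ and $R=2^{b+1}$. The low $b$ bits of the $k$ registers provide $3m$ bits. Partition them into *fields* $F_0,F_1,F_2$ of $m$ bits each, so that $F_i$ contains all $b$ bits of register $i$. This is possible because $b\le m$.

For each nonterminal $X$ and each ordering $(i,j,h)$ of $\{0,1,2\}$, create a location $[X,i,j]$ with hole $h$. It represents the *claim* $F_i\Rightarrow_XF_j$. There the game performs $\mathsf{Add}(0)$, and the controller chooses a rule for $X$.

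- For $X\to YZ$, the controller overwrites at will the bits of $F_h$ outside register $h$. Then $\mathsf{Join}(h;i,j)$ is performed. If the environment erases register $j$, the play continues at $[Y,i,h]$. If it erases register $i$, the play continues at $[Z,h,j]$.
- For $X\to a$, the environment chooses $\ell\le r$. All bits are cleared except components $\ell$ of $F_i$ and $F_j$. The play then enters a location $[a,\ell,i,j]$ whose only successor is $\mathit{lose}$.

The list $\psi$ contains $\mathit{win}$ with all clocks zero. It also contains the configurations at $[a,\ell,i,j]$ that encode an $a$-transition of $\mathcal N_\ell$. The game begins with an $\mathsf{Add}$ that loads $p_0$ into $F_0$ and $q_0$ into $F_1$, and proceeds to $[S,0,1]$.

In a binary rule, the controller places an arbitrary node $s$ in $F_h$. Only afterwards does the environment choose between the claims $F_i\Rightarrow_Ys$ and $s\Rightarrow_ZF_j$. The erased register lies in the field that the new claim does not use. In a terminal rule, the controller can force a goal exactly when $F_i\to_aF_j$.

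By induction on derivations, the controller wins from every true claim. From a false claim, whatever rule and node are chosen, the environment can force either $\mathit{lose}$ or another false claim without meeting a goal. So the controller loses from every false claim.

Every cycle other than the sink loops contains an $\mathsf{Add}$. The arena consists of polylogarithmically many instructions, and $c\le3R=O(n^{3r/k})$. ∎

### 4.2 Two Clocks

With two clocks, a reset leaves a single register. We store two nodes in it and encode the third in the time elapsed along a diagonal. Put $\nu=2^m$, $w=2\nu$ and $R=w^2$, and regard nodes as integers in $[0,\nu)$. A register is a two-digit number in base $w$. Every location has two copies, one for each position of the hole.

**Lemma 4.2.** *The following instruction $\mathsf{Split}$ has a two-clock implementation of size polylogarithmic in $R$. It starts with register $qw+p$, for nodes $p,q$. The controller chooses a node $s$. Then the environment chooses between exit 1 with register $sw+p$ and exit 2 with register $qw+s$.*

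*Proof.* Call the hole $x$ and the register $y$. Add $\nu w$, and subtract $2^jw$ for each bit $j$ of $p$ that is 1. The low digit stays equal to $p$, and the register stays in $[0,R)$. It ends with the value
$$d=(q+\nu-p)w+p .$$
Until the next reset, $y-x=d$. For real $s$, let $P(s)$ be the point of this diagonal with
$$x=p(w-1)+\nu+s,\qquad y=(q+\nu)w+\nu+s .$$
For $0\le s\le\nu-1$, both coordinates lie in $[0,R)$.

The play now visits locations $\mathit{first}$, $\mathit{mid}$ and $\mathit{last}$. Each has an action with guard $y<R$ that labels two transitions. One *inspects $x$* by resetting $y$, and the other *inspects $y$* by resetting $x$. At $\mathit{first}$ and $\mathit{mid}$, the same action labels a third transition, which resets nothing and leads to the next location.

Put $\sigma=0$ at $\mathit{first}$ and $\sigma=\nu-1$ at $\mathit{last}$. At these two locations the inspections lead to tests of the conditions
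$$\exists p'\in[0,\nu):\ x=p'(w-1)+\nu+\sigma,\qquad \exists q'\in[0,\nu):\ y=(q'+\nu)w+\nu+\sigma ,$$
where $p'$ and $q'$ are integers. Writing them in binary shows that both conditions are instances of $\mathsf{Test}$.

Both conditions hold at $P(\sigma)$. Conversely, if both hold, then $d=y-x\equiv p'\pmod w$. Hence $p'=p$, and the point is $P(\sigma)$.

To avoid losing, the controller must therefore leave $\mathit{first}$ at $P(0)$ and $\mathit{last}$ at $P(\nu-1)$. Time cannot go back, so it must leave $\mathit{mid}$ at some $P(s)$ with $0\le s\le\nu-1$. Any such $s$ lets it pass the tests at both ends.

It remains to describe the inspections at $\mathit{mid}$.

- After inspecting $y$, subtract $\nu w+\nu$ and take exit 2 with $qw+s$.
- After inspecting $x$, the register is $pw+(\nu-p+s)$, where $0<\nu-p+s<w$. Its high digit is therefore $p$. Add $2^j$ for each bit $j$ of this digit that is 1. The low digit rises to $\nu+s<w$, so no carry occurs. Subtract $\nu$, swap the two digits, and take exit 1 with $sw+p$.

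If $s$ is not an integer, the environment inspects $x$ and wins at the first $\mathsf{Read}$. ∎

Informally, the strides $w-1$ and $w$ form a vernier scale. Their marks coincide at only one point of the diagonal, and that point separates $p$ from $q$.

*Proof of Theorem 4.1 for $k=2$.* A location $[X]$ with register $qw+p$ represents the claim $p\Rightarrow_Xq$. There the game performs $\mathsf{Add}(0)$, and the controller chooses a rule. For $X\to YZ$, the game performs $\mathsf{Split}$, with exit 1 leading to $[Y]$ and exit 2 to $[Z]$.

Terminal rules, the goal list and the initialization are as in Section 4.1, with the two digits in place of the two fields. The same induction shows that the controller wins exactly from the true claims. Finally, $c\le3R=O(n^{2r})$. ∎

### 4.3 Consequences

**Theorem 4.2.** *Let $k\ge2$ and $0<\varepsilon<1$.*

1. *If $k$-clock reachability TCGs can be solved in time $O^*(c^{\gamma_k-\varepsilon})$, then the 2NPDA($r$) hypothesis fails for all sufficiently large $r$.*
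2. *If $k$-clock TCGs $(\mathcal A,\Diamond\psi)$ with a goal list $\psi$ can be solved in time $\mathrm{poly}(|\mathcal A|,\log c)\cdot(c^{\gamma_k-\varepsilon}+|\psi|)$, then CFL reachability is solvable in time $O(n^{3-\varepsilon'})$. Here $\varepsilon'>0$ is independent of the grammar, so the 2NPDA(1) hypothesis fails.*

*Proof.* (1) Suppose that the hidden factor is $O(|\mathcal T|^d)$. By Theorem 4.1, every $\mathrm{CFR}(\Gamma,r)$ is solvable in time $\tilde O(n^{2d+3r-3r\varepsilon/\gamma_k})$. The exponent is below $3r$ once $r>2d\gamma_k/(3\varepsilon)$, and Lemma 2.1 applies.

(2) With $r=1$, the time is $\tilde O(n^{3-3\varepsilon/\gamma_k}+n^2)$. ∎

The theorem places no restriction on the method. In particular, it covers zone-based and on-the-fly algorithms.

## 5 Solving Two-Clock Games in Subquadratic Time

For $k\ge3$, Theorem 4.2 matches Proposition 2.1. With two clocks the baseline can be beaten.

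**Theorem 5.1.** *Reachability TCGs with two clocks in total and a strongly non-Zeno arena can be solved deterministically in time $O^*(c^{5/3})$.*

Informally, between two resets the play stays on one diagonal. The algorithm keeps a coarse summary of each diagonal, updated by convolutions, and examines only a few short pieces in detail.

### 5.1 Rays and Thresholds

Let $N=8c+4$. The point $(i,j)$ of the grid $\{0,\dots,N-1\}^2$ stands for the valuation $(i/4,j/4)$. A *ray* is a full diagonal of the grid starting at $(0,d)$ or $(d,0)$, where $d\le4c+2$ is even. Its points are ordered by time, and the first is its *origin*.

Every valuation with a zero clock is region-equivalent to an origin. Along a ray the region changes only at multiples of half a time unit, and at the last point both clocks exceed $c$. So the regions reachable by a delay from a point $z$ are exactly those of the points $z'\ge z$ of its ray. We may therefore play on rays, replacing the valuation after a reset by the equivalent origin.

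A *base state* is a pair of a location and an origin. For a set $G$ of base states, consider the game that stops at the first reset, if it is still undecided. The controller then wins if the resulting base state is in $G$. Let $\mathrm{Win}(G)$ be the winning set of this game. By induction on the number of resets needed to win, the set $G^*$ of winning base states is the least $G$ that contains every base state of $\mathrm{Win}(G)$.

Zero and the constants of $\mathcal T$ cut each axis into points and open intervals. A product of two such pieces is a *box*. For each location, the truth of $\varphi$ and $\psi$ and the set of enabled transitions are constant on a box.

A *pattern* is a triple $\alpha=(q,a,K)$ such that some $a$-transition from $q$ is enabled on the box $K$. These enabled transitions are the *transitions of $\alpha$*. The number $P$ of patterns is polynomial in $|\mathcal T|$.

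A point of $K$ is *$G$-good* for $\alpha$ if all resetting transitions of $\alpha$ lead from it into $G$. The outcome of a reset depends on at most one coordinate. Hence the good points form a product $A_\alpha\times B_\alpha$, whose factors grow with $G$.

**Definition 5.1.** Fix a ray. A *marking* $\mu$ assigns to each pattern $\alpha=(q,a,K)$ a set $\mu_\alpha$ of points of the ray in $K$. It determines a set $W(\mu)$ and *thresholds* $\theta_\alpha(\mu)$ as follows.

A point $z$ of the ray in $K$ is *successful* for $\alpha$ if $z\in\mu_\alpha$ and $(q',z)\in W(\mu)$ for the target $q'$ of every reset-free transition of $\alpha$. If $q\in Q_{\mathbf c}$, then $\theta_\alpha$ is the last successful point. If $q\in Q_{\mathbf e}$, it is the last unsuccessful point of the ray in $K$. If no such point exists, then $\theta_\alpha=-\infty$.

A pair $(q,z)$ belongs to $W(\mu)$ if it satisfies $\psi$, or if it satisfies $\varphi$ and one of the following holds:

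- $q\in Q_{\mathbf c}$, and $z\le\theta_\alpha$ for some pattern $\alpha$ of $q$;
- $q\in Q_{\mathbf e}$, and some action $a$, enabled at a point $z'\ge z$, has $\theta_\alpha<z$ for all its patterns $\alpha=(q,a,K)$.

The reset-free transitions form an acyclic graph, since the arena is strongly non-Zeno. The definition is an induction along this graph. If $\mu^G$ marks the $G$-good points, then $W(\mu^G)$ is the restriction of $\mathrm{Win}(G)$ to the ray.

Let $L=\Theta(N^{2/3})$ be a power of four, and cut the grid into $L\times L$ *tiles*. A *block* is a non-empty intersection of a ray, a tile and a box. Each ray has $O^*(N/L)$ blocks, each consisting of at most $L$ consecutive points. A block is *critical* for $\mu$ if it contains a threshold of $\mu$. A ray has at most $P$ critical blocks.

Two facts follow directly from Definition 5.1.

- **(F1)** On a block that is not critical for $\mu$, membership of $(q,z)$ in $W(\mu)$ does not depend on $z$.
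- **(F2)** Within a box, the points $z$ with $(q,z)\in W(\mu)$ form a prefix or a suffix. Hence the successful points of $\alpha$ are $\mu_\alpha\cap I_\alpha$, for an interval $I_\alpha$ computable from the thresholds of the target locations.

### 5.2 Lazy Refinement

The algorithm declares each block *open* or *closed*. For a closed block it uses only one bit per pattern of the block's box.

**Definition 5.2.** The *flag* of a block for a controller pattern says whether some point of the block is $G$-good. For an environment pattern it says whether all points are $G$-good.

The *optimistic marking* $\mu^+$ agrees with $\mu^G$ on open blocks. On a closed block with a true flag, it marks all points. On a closed block with a false flag, it marks no point for a controller pattern, and all points but the first for an environment pattern.

**Lemma 5.1.** *Let $\mu^+$ be the optimistic marking for $G$, and let $G\subseteq G'$.*

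1. *$W(\mu^G)\subseteq W(\mu^+)$.*
2. *If no closed block is critical for both $\mu^+$ and $\mu^{G'}$, then $W(\mu^+)\subseteq W(\mu^{G'})$.*

*Proof.* We prove each inclusion at a location $q$, assuming it at the targets of the reset-free transitions from $q$. Pairs satisfying $\psi$ need no argument.

(1) For a controller pattern, $\mu^G_\alpha\subseteq\mu^+_\alpha$, so successful points remain successful.

Let $q\in Q_{\mathbf e}$, and let the action $a$ witness $(q,z)\in W(\mu^G)$. For each pattern $\alpha=(q,a,K)$, all points $z'\ge z$ in $K$ are successful, hence good. Such a point cannot be the first point of a block containing a point that is not good. So it is marked by $\mu^+_\alpha$, and it is successful for $\mu^+$ by induction.

(2) Write $\mu'=\mu^{G'}$, and let $\theta^+,\theta'$ be the thresholds of the two markings. Let $(q,z)\in W(\mu^+)$.

*Case $q\in Q_{\mathbf c}$.* Choose $\alpha$ with $z\le\theta^+_\alpha$, and let $\beta$ be the block of $z_1=\theta^+_\alpha$. By induction, the reset-free targets of $\alpha$ at $z_1$ are in $W(\mu')$.

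If $\beta$ is open, then $z_1$ is $G$-good, hence $G'$-good. So $\theta'_\alpha\ge z_1\ge z$.

If $\beta$ is closed, it contains a $G$-good point $z_2$, and by assumption it is not critical for $\mu'$. By (F1), $z_2$ is successful for $\mu'$, so $\theta'_\alpha\ge z_2$. Since $\theta'_\alpha\notin\beta$, this threshold lies after $\beta$, and again $\theta'_\alpha\ge z$.

*Case $q\in Q_{\mathbf e}$.* Let $a$ witness $(q,z)\in W(\mu^+)$. Suppose that $z_1=\theta'_\alpha\ge z$ for some $\alpha=(q,a,K)$, and let $\beta$ be the block of $z_1$.

The point $z_1$ is successful for $\mu^+$, so its reset-free targets are in $W(\mu')$ by induction. It is unsuccessful for $\mu'$, so it is neither $G'$-good nor $G$-good. Yet it is marked by $\mu^+_\alpha$. Hence $\beta$ is closed, with a false flag, and its first point is unsuccessful for $\mu^+$.

The block $\beta$ is critical for $\mu'$, so it is not critical for $\mu^+$. Therefore $\theta^+_\alpha$ lies after $\beta$, contradicting $\theta^+_\alpha<z$. Thus $a$ also witnesses $(q,z)\in W(\mu')$. ∎

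**Algorithm 1** (two-clock reachability).

```
1  G ← ∅; close all blocks
2  while some base state s ∉ G lies in W(μ⁺) on its ray do
3      compute W(μ^G) on that ray
4      if s ∈ W(μ^G) then add s to G
5      else open all blocks of that ray that are critical for μ⁺
6      update the flags and the optimistic markings
7  return G
```

Line 2 finds a candidate using the summaries, and Line 3 checks it exactly. Thresholds may move many times as $G$ grows, but each candidate is rejected only a few times.

**Lemma 5.2.** *Algorithm 1 executes Line 5 at most $P$ times for each base state, and it returns $G^*$.*

*Proof.* Fix a base state $s$ and a finite prefix of the execution. Let $G'$ be the value of $G$ at the last rejection of $s$ in this prefix. Then $s\notin W(\mu^{G'})$.

At each rejection of $s$ in the prefix, we have $G\subseteq G'$ and $s\in W(\mu^+)$. By Lemma 5.1(2), Line 5 opens a previously closed block that is critical for $\mu^{G'}$. There are at most $P$ such blocks. This proves the bound, and hence termination.

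Line 4 preserves $G\subseteq G^*$. At termination, Lemma 5.1(1) shows that $G$ contains every base state of $\mathrm{Win}(G)$. Hence $G=G^*$. ∎

### 5.3 Running Time

**Lemma 5.3.** *Let $L$ be a power of four, and let the integer sets $A,B\subseteq[0,L)$ grow from empty by insertions. One can report the new elements of $B-A$ after each insertion in total deterministic time $\tilde O(L^{3/2})$.*

*Proof.* Let $U$ be the set of unreported integers in $[-L,L)$. When $t$ is inserted into $A$, we must list the $d\in U$ with $t+d\in B$. Insertions into $B$ are handled by a symmetric structure.

For each power of two $\ell$ with $\sqrt L\le\ell\le L$, cut $[-L,L)$ and $[0,L)$ into intervals of length $\ell$. A *cell* is a pair $(I,J)$ of such intervals, one from each range. It answers queries for
$$f(t)=|\{d\in U\cap I:\ t+d\in B\cap J\}| .$$

The cell stores a snapshot of $U\cap I$ and $B\cap J$, the table of $f$ for this snapshot, and a log of later changes. The table is built by one convolution in time $\tilde O(\ell)$. It is rebuilt whenever the log reaches $\sqrt L$ entries. Each logged change affects at most one term of $f(t)$, so a query takes time $\tilde O(\sqrt L)$.

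A cell sees at most $2\ell$ changes, so it is built $O(\ell/\sqrt L)$ times. There are $O(L^2/\ell^2)$ cells of length $\ell$. Building them costs $\tilde O(L^{3/2})$ in total, and logging costs $O(L^2/\ell)=O(L^{3/2})$.

The interval $t+I$ meets at most two intervals $J$. Two queries therefore decide whether $I$ contains an element to report. Start with the two intervals of length $L$, descend into the halves with a positive answer, and scan intervals of length $\sqrt L$ directly. An insertion with $j$ reports then costs $\tilde O((1+j)\sqrt L)$. There are at most $2L$ insertions and $2L$ reports. ∎

*Proof of Theorem 5.1.* The initial configurations are base states, so it suffices to run Algorithm 1. By Lemma 5.2, each ray accounts for $O^*(1)$ iterations and $O^*(1)$ open blocks. Maintaining the sets $A_\alpha$ and $B_\alpha$ costs $O^*(N)$. Four costs remain.

*Controller flags.* Consider a tile $I\times J$ and the ray with $y-x=d$ in grid units. Their intersection contains a good point for $\alpha$ exactly when
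$$d\in(B_\alpha\cap J)-(A_\alpha\cap I).$$
Apply Lemma 5.3 to each tile and pattern. The total cost is $O^*((N/L)^2L^{3/2})=O^*(N^2/\sqrt L)$.

*Environment flags.* All points of a block are good exactly when its two projections are contained in $A_\alpha$ and $B_\alpha$. These projections are among the $O(NL)$ intervals of length at most $L$. An interval is contained in a set once its last element and the rest of it are. Forward propagation of these Horn rules maintains all flags in total time $O^*(NL+N^2/L)$.

*Optimistic markings.* When a block is opened, register each of its points with its two coordinates. Insertions into $A_\alpha$ and $B_\alpha$ then notify the registered points. Each flag, and the goodness of each point, changes at most once. So each ray undergoes $O^*(N/L+L)$ elementary changes.

Store $\mu^+_\alpha$ for controller patterns, and its complement in the box for environment patterns, as disjoint intervals in a search tree. By (F2), all thresholds of a ray can be recomputed after a change with $O^*(1)$ predecessor queries. This also maintains the list of candidates for Line 2. The total cost is $O^*(N^2/L+NL)$.

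*Exact evaluations.* For a controller pattern, Line 3 needs the last good point of $I_\alpha$. It lies in a block containing an end of $I_\alpha$, or in the last block inside $I_\alpha$ with a true flag. For an environment pattern, the last point that is not good lies in the last block with a false flag. This point and the ends of $I_\alpha$ determine the threshold. One evaluation thus scans the flags and at most three blocks per pattern, in time $O^*(N/L+L)$. There are $O^*(N)$ evaluations.

The sum is $O^*(N^2/\sqrt L+NL)=O^*(c^{5/3})$. ∎

**Remark 5.1.** An origin is the only point of its ray in its box, so the truth of $\psi$ at origins may be read from a table. For $\Diamond\psi$ with a goal list $\psi$, the boxes therefore need only the constants of $\mathcal A$. The time becomes $\mathrm{poly}(|\mathcal A|,\log c)\cdot(c^{5/3}+|\psi|)$, which is the measure used in Theorem 4.2(2).

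### 5.4 Comparison with Concurrent Timed Games

In a concurrent Timed Game [9], each transition is controllable or uncontrollable. The controller proposes a delay and a controllable transition. The environment either accepts, or fires an uncontrollable transition after a delay that is no longer. These games share the complexity class of TCGs, but there is an obstacle to extending Theorem 5.1 to them.

**Proposition 5.1.** *Let $0<\varepsilon<1$. If two-clock concurrent reachability Timed Games can be solved in time $O^*(c^{2-\varepsilon})$, then satisfiability of Boolean circuits with $n$ inputs and size $s$ can be decided in time $2^{(1-\varepsilon/2)n}\,\mathrm{poly}(s)$.*

*Proof.* Assume that $n$ is even, push negations to the inputs, and put $R=2^{n/2}$. The controller first waits, resets a clock of its choice, and waits again. It then enters the location of the output gate under the guard $x<R\wedge y<R$. Any valuation in $[0,R)^2$ can be obtained in this way. The bits of $x$ and $y$ serve as the inputs.

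An OR gate has controllable transitions to both arguments. An AND gate has a controllable transition to one argument and an uncontrollable transition to the other. A literal has a controllable transition that resets the clock it does not mention and leads to a $\mathsf{Test}$ of its bit. Every gate and literal also has an uncontrollable transition that resets $y$ and leads to a $\mathsf{Test}$ that $x$ is an integer. Tests contain only controller choices, so they work unchanged.

If $x$ is not an integer, or if the controller proposes a positive delay at a gate or literal, the environment interrupts at a non-integer value of $x$ and wins. Otherwise time stands still while the players evaluate the circuit. A non-integer $y$ only falsifies all literals on $y$, which cannot help by monotonicity. So the controller wins exactly when the circuit is satisfiable. Finally, $c\le3\cdot2^{n/2}$. ∎

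## 6 An Unconditional Bound for Finite Abstractions

One motivation for TCGs in [1] is that an arena can be reused with many winning conditions. This suggests replacing the regions by a smaller finite game that serves for all goals.

**Definition 6.1.** A *$c$-abstraction* of an arena $\mathcal A$ consists of a finite turn-based game graph $H$, possibly with cycles, and a map $\eta$ from boundary configurations to vertices of $H$. For every boundary configuration $s$ and every set $G$ of boundary configurations, the controller must be able to force $G$ from $s$ in $\mathcal A$ exactly when it can force $\eta(G)$ from $\eta(s)$ in $H$.

The graph $H$ need not be a quotient of the regions. For a fixed arena, the clauses of Proposition 2.1 give an abstraction with $O(c^k)$ edges. There are only $O(c^{k-1})$ boundary configurations, so a smaller abstraction is conceivable.

Let $\mathcal B_k$ be the arena with controller locations $q,q_A,q_B$ and a sink. One action at $q$ labels two unguarded transitions. The first resets $x_1,\dots,x_{k-1}$ and enters $q_A$. The second resets $x_0$ and enters $q_B$. Each of the other three locations has one transition, which requires $x_0\ge1$, resets all clocks and enters the sink.

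**Theorem 6.1.** *For every $k\ge2$, every $c$-abstraction of $\mathcal B_k$ has $\Omega(c^k/\log^4c)$ edges.*

*Proof.* Let $c$ be large, and put $n=\lfloor c/2\rfloor$ and $\kappa=\lceil2\log_2(2n)\rceil+2$. All intervals in this proof consist of integers.

We first find $A\subseteq[0,n)$ with $|A|\ge n/2$ such that
$$X-Z\not\subseteq A\quad\text{for all }X,Z\subseteq[0,2n)\text{ with }|X|=\kappa,\ |Z|=\kappa^3. \tag{1}$$
Any such $Z$ has a subset $Y$ of size $\kappa$ with $|X-Y|=\kappa^2$. Indeed, choose its elements greedily, discarding after each choice $y$ the at most $\kappa^2$ elements of $y+(X-X)$.

For a uniformly random $A$, the probability that some such pair $(X,Y)$ has $X-Y\subseteq A$ is at most $(2n)^{2\kappa}2^{-\kappa^2}<1/2$. Moreover, $|A|\ge n/2$ with probability at least $1/2$. So a suitable $A$ exists.

For $a\in[0,n)^{k-1}$ and $u\in[0,2n)^{k-1}$, write $a\sim u$ if $u=a+(t,\dots,t)$ for some $t\in A$. There are at least $n^k/2$ related pairs. Define the configurations $[a]=(q,(0,a))$ and $\langle u\rangle=(q_B,(0,u))$, and the goal sets
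$$G_0=\{(q_A,(t,0,\dots,0)):t\in A\},\qquad G_u=G_0\cup\{\langle u\rangle\},\qquad G^a=G_0\cup\{\langle u\rangle:a\not\sim u\}.$$
From $[a]$, the controller can force $G_u$ exactly when $a\sim u$, and it cannot force $G^a$.

For a vertex $v$ of $H$, let $S(v)$ be the set of $u$ such that the controller can force $\eta(G_u)$ from $v$. Let $Z(v)$ be the set of $a$ such that it cannot force $\eta(G^a)$ from $v$.

If $a\not\sim u$, then $G_u\subseteq G^a$. Hence $a\sim u$ for all $a\in Z(v)$ and $u\in S(v)$. When both sets are non-empty, they lie on one diagonal line, so projection to the first coordinate is injective on each. By (1),
$$|S(v)|\ge\kappa\ \Longrightarrow\ |Z(v)|<\kappa^3. \tag{2}$$

Fix $a\sim u$ and play in $H$ from $\eta([a])$. The controller follows an attractor strategy for $\eta(G_u)$, while the environment keeps the play outside the attractor of $\eta(G^a)$. Stop when $\eta(G_u)$ is reached. Every vertex $v$ of this play has $u\in S(v)$ and $a\in Z(v)$.

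The last vertex is not in $\eta(G_0)\subseteq\eta(G^a)$, so it is $\eta(\langle u\rangle)$. By Definition 6.1, the set $S$ has one element there, and it has $|A|\ge\kappa$ elements at the first vertex. The play therefore uses an edge $(v,v')$ with $|S(v)|\ge\kappa>|S(v')|$. Charge $(a,u)$ to this edge.

All pairs charged to $(v,v')$ lie in $Z(v)\times S(v')$. By (2), there are fewer than $\kappa^4$ of them. So $H$ has at least $n^k/(2\kappa^4)$ edges. ∎

**Remark 6.1.** The bound is caused by interference. If the two transitions from $q$ had different actions, $O(c^{k-1})$ edges would suffice: the controller would choose the transition first and then walk along a diagonal of the remaining clocks. For $k=2$, the theorem also shows that the running time of Theorem 5.1 cannot be obtained by building such an abstraction.

## 7 Conclusion and Future Works

With $k\ge3$ clocks, the cubic dependence on the number of regions in [1] can be made linear. It cannot be lowered by a further power unless the 2NPDA($r$) hypothesis fails for all large $r$. With two clocks, the best exponent of $c$ is at most $5/3$, and it is at least $3/2$ under the same assumption. Among goal-independent finite game abstractions, regions are unconditionally optimal in the worst case up to a polylogarithmic factor.

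Three questions remain open. The first is the gap between $3/2$ and $5/3$. The second is whether the time lower bounds can be based on a weaker assumption. The third concerns the safety and $\bigcirc$-conjunction conditions of [1], which our theorems do not cover.
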